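\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Qry}{\mathsf{Queries}}
\newcommand{\Cop}{\mathsf{Copies}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Amortized Amplitude Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a unitary $U$ prepares a superposition over a data set, and an iterative algorithm needs $T$ amplitudes of this state to precision $\delta$, each chosen after the previous estimates have been seen. Amplitude estimation spends about $1/\delta$ calls to $U$ and $U^{-1}$ on each of them. Does this price have to be paid again in every round?

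The quantum boosting algorithm of Arunachalam and Maity has this form: each round estimates a weighted error that depends on all the earlier estimates. We show that the total number of calls necessary and sufficient is
\[
\min\big\{T/\delta,\ \sqrt{T}/\delta^{3/2}\big\},
\]
up to a factor $O(\log T)$. Restarting is therefore essentially optimal up to $1/\delta$ rounds, and is polynomially suboptimal beyond that. With classical samples or copies of the state, the complexity is $\widetilde\Theta(\sqrt T/\delta^2)$. Our algorithm measures a pool of copies gently, and periodically uses Grover search to find and replace the damaged ones. It works for arbitrary projectors in any dimension. Our lower bound shows that an interactive fingerprinting attack remains effective against superposition queries, and it holds even for classical data.
\end{abstract}

\section{Introduction}
Many quadratic speedups in quantum machine learning come from amplitude estimation~\cite{BHMT}. Given a unitary with $U\ket0=\ket\psi$ and a projector $P$, it approximates $\|P\ket\psi\|$ to within $\delta$ using $O(1/\delta)$ calls to $U$ and $U^{-1}$. Measuring copies of $\ket\psi$ would take $\Theta(1/\delta^2)$ copies.

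A learning algorithm seldom needs only one such estimate. The quantum boosting algorithm of Arunachalam and Maity~\cite{AM} runs amplitude estimation in every iteration, always starting from the uniform superposition over the same training set. Later quantum boosters~\cite{IW,ACNW} also make repeated estimates on fixed data. Each run starts from scratch, and its outcome helps determine the next quantity to be estimated. This suggests the following question.
\begin{quote}
Suppose we must estimate $T$ amplitudes of one state, and each is revealed only after we have answered the previous one. Can the accesses to the data made in earlier rounds pay for the later rounds?
\end{quote}
We determine how much can be saved, up to a logarithmic factor.

\subsection{Boosting and adaptive estimation}
Let $c$ be a Boolean concept and $\D$ a distribution on its domain, for instance the uniform distribution on a training set of size $M$. In round $t$, a booster reweights $\D$ to a distribution $D^t$ and obtains a hypothesis $h_t$ from a weak learner. AdaBoost~\cite{FS97} then needs the \emph{weighted error}
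\[
\varepsilon_t=\Pr_{x\sim D^t}[h_t(x)\neq c(x)]
\]
in order to define $D^{t+1}$. We call $D^t$ \emph{$\kappa$-smooth} if $D^t_x\le\kappa\D_x$ for all $x$. In that case $\sqrt{\varepsilon_t/\kappa}$ is an amplitude of the quantum example $\sum_x\sqrt{\D_x}\ket{x,c(x)}$, once one ancilla qubit is added. The estimation phase of~\cite{AM} is the case $\kappa=M$, while smooth boosters~\cite{Ser} keep $\kappa$ much smaller.

We study this phase on its own. An \emph{analyst}, who stands for the booster together with its weak learner, sends projectors $P_1,\ldots,P_T$ one at a time. An \emph{estimator} must approximate $\|P_t\ket\psi\|$ before it sees $P_{t+1}$. The analyst may choose each projector in any way from the earlier answers. We count the estimator's calls to $U$ and $U^{-1}$, which we call queries.

\subsection{Our results}
\begin{theorem}[Informal]\label{thm:informal}
Up to a factor $O(\log T)$, the query complexity of estimating $T$ adaptively chosen amplitudes to precision $\delta$ is
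\[
\min\left\{\frac T\delta,\ \frac{\sqrt T}{\delta^{3/2}}\right\}.
\]
If the estimator only receives copies of $\ket\psi$, the complexity is $\sqrt T/\delta^2$ up to the same factor.
\end{theorem}

For example, take $T=1/\delta^2$. Repeated amplitude estimation and the best use of copies both cost about $\delta^{-3}$, whereas the optimal cost is about $\delta^{-5/2}$. The upper bounds allow projectors that do not commute, and they do not depend on the dimension. The lower bounds use only diagonal projectors on $O(T+\log(1/\delta))$ qubits. The query lower bound survives if the estimator can query individual entries of a training set in superposition (Corollary~\ref{cor:table}).

\paragraph{Application to weighted errors.}
Consider estimating $T$ weighted errors under $\kappa$-smooth distributions to accuracy $\gamma$. Running amplitude estimation in every round costs $\widetilde O(T\sqrt\kappa/\gamma)$ queries. We show that
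\[
\widetilde O\big(\kappa^{3/4}\sqrt T/\gamma^{3/2}\big)\ \text{ queries suffice, and }\ \Omega\big(\kappa^{3/4}\sqrt T/\gamma\big)\ \text{ are necessary,}
\]
the latter once $T$ exceeds a constant multiple of $\sqrt\kappa/\gamma^2$. This determines the exponents of $\kappa$ and $T$, and leaves a gap of $\gamma^{-1/2}$. For constant $\kappa$ and $T$ in this range, it extends the $\Omega(\sqrt T/\gamma)$ lower bound for adaptive statistical queries~\cite{SU15} from samples to quantum queries.

Our savings are in accesses to the data. Compared with repeated amplitude estimation, the algorithm stores more qubits and applies each $P_t$ more often. It is aimed at settings where preparing $\ket\psi$ is the expensive step, and we do not claim a better end-to-end running time for boosting.

\subsection{Proof sketch}
\subsubsection{Why do the known techniques not suffice?}
\begin{enumerate}
\item \textbf{The questions arrive one at a time.} If $T$ observables are given together, their expectations can be estimated to additive error $\delta$ with $\widetilde O(\sqrt T/\delta)$ queries~\cite{HWM,CHJ}. These algorithms use the whole list before they produce any answer.
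\item \textbf{Stored copies wear out.} A pool of copies can be reused, but one that lasts $B$ rounds needs about $\sqrt B/\delta^2$ copies. Renewing the entire pool every $B$ rounds costs $T/(\sqrt B\delta^2)$, which is never below $\sqrt T/\delta^2$.
\item \textbf{There is no sample to identify.} Classical lower bounds discover which data points the estimator holds and then ask about the others. A single quantum query touches all of them.
\end{enumerate}

\subsubsection{The algorithm}
Call a register \emph{damaged} if it is orthogonal to $\ket\psi$. We answer a question by counting, with Gaussian noise, how many registers of a pool lie in the range of $P_t$. Two operator inequalities show that the error is controlled by the number of damaged registers, and that this number grows slowly. After $B$ rounds, a pool of $n\approx\sqrt B/\delta^2$ registers has about $\sqrt B$ damaged ones. So when the pool stops being reliable, all but a $\delta^2$ fraction of it is still intact.

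Two queries test whether a register is damaged, and the test can be applied to a superposition of positions. Grover search therefore finds all the damaged registers with about $(n\sqrt B)^{1/2}=\sqrt B/\delta$ queries, and we replace only those. The total cost is
\[
\frac{\sqrt B}{\delta^2}+\frac TB\cdot\frac{\sqrt B}{\delta},
\]
which is of order $\sqrt T/\delta^{3/2}$ for $B=T\delta$.

\subsubsection{The lower bound}
The data consists of about $1/\delta^2$ groups of $m$ rows each. The analyst attacks about $1/\delta$ random groups in turn, spending $O(m^2)$ questions on each. An accurate estimator must learn about a constant fraction of the rows of most attacked groups. It can prepare for all groups in advance, at cost $m/\delta^2$. Alternatively it can wait and reach each attacked group by amplitude amplification, at cost $m/\delta$ per group. Either way it pays $m/\delta^2$, which is $\sqrt T/\delta^{3/2}$ because $T\approx m^2/\delta$.

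To handle arbitrary estimators, we keep the secret key of each row in superposition. We then track an operator that combines two things: whether the unused part of the key is still undisturbed, and how far the row's fingerprinting score is from a threshold.

\paragraph{Related works.}
Reusing classical samples for adaptive questions by adding noise is due to Dwork et al.~\cite{DFH} and Bassily et al.~\cite{BNS}. Feldman and Steinke~\cite{FS17} obtain errors that scale with the standard deviation, which is close to our accuracy requirement. For plain additive error, which is a weaker requirement, see the recent work of Gribelyuk et al.~\cite{GLL}.

Reusing quantum copies through gentle collective measurements is central to shadow tomography~\cite{AR,Sin}. The closest upper bound to ours is by Chen, O'Donnell, Pelecanos and Wright~\cite{COPW}, who estimate $T$ adaptively chosen expectations to additive error $\delta$ from $O(\sqrt T/\delta^2)$ copies. We claim no novelty for gentle reuse itself. What we add is its analysis at amplitude precision and the repair of the pool by search. Nondestructive amplitude estimation~\cite{HW} also restores its input state, but it still pays for $1/\delta$ reflections per estimate.

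The attack in our lower bound, including its one-time pads, comes from Hardt and Ullman~\cite{HU} and Steinke and Ullman~\cite{SU15}. The use of a Beta prior follows~\cite{SU17}. Huang et al.~\cite{HLHP} apply such attacks to copies of diagonal mixed states, where the estimator effectively holds a classical sample. Keeping an oracle in superposition and tracking its disturbance is the recording method of Zhandry~\cite{Zha}; see also~\cite{HM}. We are not aware of an earlier analysis of interactive fingerprinting against quantum queries.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and collects the tools. Section~\ref{sec:baseline} reduces weighted errors to amplitudes and records the round-by-round bound. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} gives the lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Estimation definitions}
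We write $[n]=\{1,\ldots,n\}$, use $[\cdot]$ also for indicators, and identify a scalar with that multiple of the identity. The relation $A\preceq A'$ means that $A'-A$ is positive semidefinite. The operator $A^{(i)}$ acts as $A$ on register $i$.

A \emph{query} is one application of $U$ or $U^{-1}$, possibly controlled. All other operations are free. An estimator may keep quantum memory between rounds, and may choose its next operation from its earlier measurement outcomes. An \emph{analyst} is a randomized strategy, which may depend on $U$. In each round it sends the classical description of a projector $P_t$, chosen from the previous answers, and receives a number $\widehat a_t$.

\begin{definition}[Estimator]
A $(T,\delta)$-estimator has the following guarantee for every $U$ and every analyst that asks at most $T$ questions. With probability at least $2/3$, every answer satisfies
\[
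\big|\widehat a_t-\|P_t\ket\psi\|\big|\le\delta,\qquad\text{where }\ket\psi=U\ket0 .
\]
Let $\Qry(T,\delta)$ be the least $N$ such that, in every finite dimension, some $(T,\delta)$-estimator always makes at most $N$ queries. Define $\Cop(T,\delta)$ in the same way for estimators that receive copies of $\ket\psi$ in place of queries.
\end{definition}

\begin{definition}[Weighted-error problem]
In the $(T,\kappa,\gamma)$ weighted-error problem, $U\ket0=\sum_x\sqrt{\D_x}\ket{x,c(x)}$. A question consists of a hypothesis $h_t$ and a function $w_t$ with values in $[0,\kappa]$ and $\E_{\D}[w_t]=1$. With probability at least $2/3$, all $T$ answers must be within $\gamma$ of $\varepsilon_t=\E_{x\sim\D}\big[w_t(x)[h_t(x)\ne c(x)]\big]$.
\end{definition}

\subsection{Required claims}
\begin{theorem}[Amplitude estimation~\cite{BHMT}]\label{thm:ae}
Given a projector $P$, one can estimate $\|P\ket\psi\|$ to within $\delta$, with probability at least $8/\pi^2$, using $O(1/\delta)$ queries.
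\end{theorem}

\begin{theorem}[Search~\cite{BHMT,BCWZ}]\label{thm:search}
Suppose we have quantum query access to $u\in\{0,1\}^N$.
\begin{enumerate}
\item If $u$ is known to have exactly $j\ge1$ ones, then $O(\sqrt{N/j})$ queries find one with certainty.
\item For $j\geq1$ and any nonzero $u$, $O(\sqrt{Nj})$ queries find a one with probability at least $1-2^{-j}$.
\end{enumerate}
\end{theorem}

We use the following standard consequence.
\begin{lemma}\label{lem:findall}
Let $0<\beta\le1/2$, and let $u\in\{0,1\}^N$ have an unknown number $k$ of ones. There is an algorithm that makes $O\big(\sqrt{N(k+\log(1/\beta))}\big)$ queries to $u$ and outputs a subset of $\{i:u_i=1\}$. With probability at least $1-\beta$ it outputs the whole set.
\end{lemma}
\begin{proof}
Verify every position found and exclude it from later searches. For a guess $k'$, run the first search with $j=k',k'-1,\ldots,1$. This costs $O(\sqrt{Nk'})$ queries. If $k\le k'$, at most $j-1$ ones remain after step $j$, so all are found. Then run the second search with $j=k'$. Stop if it finds nothing, and otherwise double $k'$. Start from $k'=\lceil\log_2(2/\beta)\rceil$, and read all of $u$ if $k'\ge N$. The algorithm stops at the latest when $k'\ge k$. It stops too early with probability at most $\sum_{k'}2^{-k'}\le\beta$.
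\end{proof}

\section{Estimating weighted errors round by round}\label{sec:baseline}
Taking the median of $O(\log 2T)$ runs of Theorem~\ref{thm:ae} in each round gives
\begin{equation}\label{eq:baseline}
\Qry(T,\delta)=O\big(T\log(2T)/\delta\big).
\end{equation}
Adaptivity causes no difficulty here, since each round uses fresh states. The next lemma converts any bound for amplitudes into one for weighted errors.

\begin{lemma}\label{lem:reduction}
For $\gamma\le1$, the $(T,\kappa,\gamma)$ weighted-error problem can be solved with $\Qry\big(T,\gamma/(3\sqrt\kappa)\big)$ queries.
\end{lemma}
\begin{proof}
Append a qubit $\ket0$ to the quantum example. Put $q=w_t(x)[h_t(x)\ne y]/\kappa$ and $\ket{v_{x,y}}=\sqrt q\ket0+\sqrt{1-q}\ket1$. The projector $\sum_{x,y}\proj{x,y}\otimes\proj{v_{x,y}}$ has amplitude $\sqrt{\varepsilon_t/\kappa}\le1/\sqrt\kappa$. If $\widehat a$ is within $\delta=\gamma/(3\sqrt\kappa)$ of it, then $|\kappa\widehat a^2-\varepsilon_t|\le\kappa\delta(2/\sqrt\kappa+\delta)\le\gamma$.
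\end{proof}

\section{Amortized amplitude estimation}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $0<\delta\le1$, and let $1\le B\le T$ be integers. There is a $(T,\delta)$-estimator that stores $O(\sqrt B\log(2T)/\delta^2)$ copies of $\ket\psi$ and makes
\[
O\left(\Big(\frac{\sqrt B}{\delta^2}+\frac{T}{\delta\sqrt B}\Big)\log 2T\right)
\]
queries. Moreover,
\[
\Qry(T,\delta)=O\left(\min\Big\{\frac T\delta,\frac{\sqrt T}{\delta^{3/2}}\Big\}\log2T\right),\qquad
\Cop(T,\delta)=O\left(\frac{\sqrt T}{\delta^2}\log2T\right).
\]
\end{theorem}
We first describe the algorithm and state three claims about a single measurement. We then prove the claims, the correctness of the algorithm, and its query bound.

\subsection{The algorithm}
Let $\sigma=B^{1/4}\ge1$ and $n=\lceil144\sigma^2/\delta^2\rceil$. A \emph{pool} consists of $n$ registers, initially in the state $\ket\psi^{\otimes n}$. Given a projector $P$, let $\Pi_j$ project onto the eigenspace of $\sum_iP^{(i)}$ with eigenvalue $j\in\{0,\ldots,n\}$. Define
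\[
Z_j=\sqrt{j+1},\qquad Y_j=\sqrt{j+1+\sigma^2},\qquad Z=\sum_jZ_j\Pi_j,\qquad Y=\sum_jY_j\Pi_j .
\]
The \emph{noisy count} of $P$ is the measurement with outcome $y\in\mathbb R$ and Kraus operators
\[
\mathsf M_y=(2\pi\sigma^2)^{-1/4}\exp\big(-(y-Y)^2/(4\sigma^2)\big).
\]
To perform it, compute the count coherently, shift a Gaussian pointer by $Y_j$, uncompute the count, and measure the pointer. This uses no queries, and the pointer can be discretized as finely as desired.

Let $\Psi=\proj\psi$. The \emph{damage test} acts on an index, a collection of registers and a target qubit as
\begin{equation}\label{eq:test}
\sum_i\proj i\otimes\big(\Psi^{(i)}\otimes I+(I-\Psi)^{(i)}\otimes\mathrm{NOT}\big).
\end{equation}
It costs two queries. Controlled on $i$, swap register $i$ into a work register. Apply $U^{-1}$ there, flip the target unless the work register is $\ket0$, apply $U$, and swap back.

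\begin{algorithm}[H]
\caption{Amortized amplitude estimation}\label{alg:main}
\textbf{Input:} Query access to $U$, and parameters $T,\delta,B$.\\
\textbf{Initialize:} Let $L$ be the least odd integer with $2^L\ge10T$. Prepare $L$ pools.
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\Statex\quad\textbf{Phase (1): Answering}
\State Receive $P_t$ and perform its noisy count on every pool, with outcomes $y_1,\ldots,y_L$.
\State Answer $\widehat a_t=\mathrm{median}(y_1,\ldots,y_L)/\sqrt{n+2}$.
\Statex\quad\textbf{Phase (2): Repairing}
\If{$B$ divides $t$ and $t<T$}
\State Run Lemma~\ref{lem:findall} on the $Ln$ registers, with oracle~\eqref{eq:test} and $\beta=(10T)^{-2}$.
\State Replace each register it reports by a fresh copy of $\ket\psi$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For one pool, define the number of damaged registers $K$ and the potential $V$ by
\[
K=\sum_{i=1}^n(I-\Psi)^{(i)},\qquad V=K+1+\sigma^2 .
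\]
Neither operator depends on the question. Fix any projector $P$, and put $a=\|P\ket\psi\|$ and $z=a\sqrt{n+2}$. The next three claims are operator inequalities, so they hold in whatever state the earlier questions have left the pool.

\begin{claim}\label{cl:count}
$(Z-z)^2\preceq K+1$.
\end{claim}
\begin{claim}\label{cl:fail}
$\displaystyle\int_{|y-z|>\delta\sqrt{n+2}}\mathsf M_y^2\,dy\ \preceq\ \frac{3V}{\delta^2n}$.
\end{claim}
\begin{claim}\label{cl:growth}
$\displaystyle\int\mathsf M_yV\mathsf M_y\,dy\ \preceq\ \Big(1+\frac1{8B}\Big)V$.
\end{claim}

\subsection{Proof of claims}
Let $P^\perp=I-P$ and $\bar a=\sqrt{1-a^2}$. Splitting $\Psi$ into its four blocks with respect to $P$ gives
\begin{equation}\label{eq:decomp}
n-K=A+\sum_{j=0}^{n-1}(J_j+J_j^\dagger),
\end{equation}
where
\[
A=\sum_i(P\Psi P+P^\perp\Psi P^\perp)^{(i)},\qquad J_j=\Pi_{j+1}\sum_i(P\Psi P^\perp)^{(i)}\,\Pi_j .
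\]
The operator $A$ commutes with every $\Pi_j$. Since $P\Psi P\preceq a^2P$ and $P^\perp\Psi P^\perp\preceq\bar a^2P^\perp$, we have $A\preceq\sum_j(a^2j+\bar a^2(n-j))\Pi_j$.

The range of $\Pi_j$ is an orthogonal sum of subspaces indexed by the set of $j$ registers that lie in the range of $P$. In this decomposition $J_j$ has at most $n-j$ nonzero blocks in each column and $j+1$ in each row. Each block has norm at most $a\bar a$. The Schur test, and the fact that $J_j$ maps between orthogonal subspaces, give
\begin{equation}\label{eq:J}
\|J_j\|\le a\bar a\sqrt{(j+1)(n-j)},\qquad J_j+J_j^\dagger\preceq\|J_j\|\,(\Pi_j+\Pi_{j+1}).
\end{equation}

\begin{proof}[Proof of Claim~\ref{cl:count}]
Both $\|J_j\|$ and $\|J_{j-1}\|$ are at most $a\bar a\sqrt{(j+1)(n-j+1)}$, where we set $J_{-1}=J_n=0$. By~\eqref{eq:decomp} and~\eqref{eq:J},
\[
n-K\preceq\sum_j\Big(\big(a\sqrt{j+1}+\bar a\sqrt{n-j+1}\big)^2-1\Big)\Pi_j .
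\]
Choose $\theta,\theta_j\in[0,\pi/2]$ with $\sin\theta=a$ and $\sin\theta_j=\sqrt{(j+1)/(n+2)}$. The square above equals $(n+2)\cos^2(\theta_j-\theta)$. Hence
\[
K+1\succeq(n+2)\sum_j\sin^2(\theta_j-\theta)\,\Pi_j\succeq(n+2)\sum_j(\sin\theta_j-\sin\theta)^2\,\Pi_j=(Z-z)^2,
\]
where the second inequality is the subadditivity of sine on $[0,\pi/2]$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:fail}]
We have $\int(y-z)^2\mathsf M_y^2\,dy=(Y-z)^2+\sigma^2$. Since $0\le Y_j-Z_j\le\sigma$, this is at most $2(Z-z)^2+3\sigma^2$, which is at most $3V$ by Claim~\ref{cl:count}. On the region of integration in the claim, $(y-z)^2\ge\delta^2n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:growth}]
The map $O\mapsto\int\mathsf M_yO\mathsf M_y\,dy$ multiplies the block $\Pi_{j'}O\Pi_j$ by $\exp(-(Y_{j'}-Y_j)^2/(8\sigma^2))$. It therefore fixes $A$ and the identity, and multiplies $J_j$ by some $\omega_j\in(0,1]$. Since $Y_{j+1}-Y_j\le1/(2Y_j)$, we have $1-\omega_j\le1/(32\sigma^2Y_j^2)$. Also $\|J_j\|\le zY_j$ by~\eqref{eq:J}. Thus
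\[
\int\mathsf M_yV\mathsf M_y\,dy-V=\sum_{j=0}^{n-1}(1-\omega_j)(J_j+J_j^\dagger)
\preceq\sum_{j=0}^{n-1}\frac{z\,(\Pi_j+\Pi_{j+1})}{32\sigma^2Y_j}
\preceq\frac1{12\sigma^2}\sum_{j=0}^n\frac z{Y_j}\Pi_j ,
\]
where the last step uses $Y_{j+1}\le\sqrt2\,Y_j$ and $(1+\sqrt2)/32\le1/12$. Because $Y_j\ge Z_j$ and $Y_j\ge\sigma$,
\[
\frac z{Y_j}\le1+\frac{|z-Z_j|}\sigma\le\frac32+\frac{(z-Z_j)^2}{2\sigma^2}.
\]
By Claim~\ref{cl:count}, the increase is at most $(3\sigma^2+K+1)/(24\sigma^4)\preceq V/(8B)$.
\end{proof}

\subsection{Proof of correctness}
\paragraph{The repairs.}
The projectors $(I-\Psi)^{(i)}$ commute with one another and with every step of the search. So, to compute the joint distribution of their values and the outcomes of the search, we may measure them first. This gives a string $u\in\{0,1\}^{Ln}$, and~\eqref{eq:test} becomes an ordinary query to $u$.

By Lemma~\ref{lem:findall}, a test for $\ket\psi^{\otimes Ln}$ made just after a repair would pass with probability at least $1-\beta$. A state that passes with probability $1-\eta$ is within trace distance $\sqrt\eta$ of $\ket\psi^{\otimes Ln}$. Averaged over the classical history, the distance is therefore at most $\sqrt\beta$.

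Define the \emph{ideal algorithm} to be Algorithm~\ref{alg:main}, except that after each repair all registers are reset to $\ket\psi$ at no cost. There are fewer than $T$ repairs. The histories of the real and ideal algorithms, including their query counts, are thus within total variation distance $T\sqrt\beta=1/10$.

\paragraph{The answers.}
Consider the ideal algorithm and a set $G$ of pools. Let $V_G$ be the tensor product of the operators $V$ of these pools. Given the history, the next projector is fixed and each pool is measured separately. Inequalities between positive semidefinite operators are preserved by tensor products. By Claim~\ref{cl:growth}, one round therefore multiplies the expectation of $V_G$, averaged over histories, by at most $(1+1/(8B))^{|G|}$. Initially and after each reset $K=0$, and resets occur every $B$ rounds. So at all times
\begin{equation}\label{eq:VG}
\E\langle V_G\rangle\le\big(e^{1/8}(1+\sigma^2)\big)^{|G|}\le(3\sigma^2)^{|G|}.
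\end{equation}
Say that a pool \emph{errs} in a round if $|y/\sqrt{n+2}-a|>\delta$. By Claim~\ref{cl:fail} and~\eqref{eq:VG}, all pools of $G$ err in a given round with probability at most
\[
\Big(\frac{9\sigma^2}{\delta^2n}\Big)^{|G|}\le16^{-|G|}.
\]
The median is wrong only if more than $L/2$ pools err, which has probability at most $2^L16^{-L/2}=2^{-L}$. Hence the ideal algorithm gives a wrong answer in some round with probability at most $T2^{-L}\le1/10$.

\subsection{Complexity of the algorithm}
Preparing the pools takes $Ln=O(L\sqrt B/\delta^2)$ queries. In the ideal algorithm, the number $k$ of damaged registers at a repair has mean at most $3L\sigma^2$, by~\eqref{eq:VG} with $|G|=1$. The search costs $O(\sqrt{Ln(k+L)})$ queries, and the replacements cost at most $k\le\sqrt{Lnk}$. By concavity, a repair has expected cost $O(L\sigma\sqrt n)=O(L\sqrt B/\delta)$. There are at most $T/B$ repairs, so the expected total is
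\[
O\left(L\Big(\frac{\sqrt B}{\delta^2}+\frac T{\delta\sqrt B}\Big)\right).
\]
Abort the algorithm if it is about to exceed ten times this bound. In the ideal algorithm this happens with probability at most $1/10$. The real algorithm therefore aborts or answers wrongly with probability at most $3/10$. This proves the first part of Theorem~\ref{thm:upper}.

If $T\ge1/\delta$, take $B=\lceil T\delta\rceil$ to get $O(L\sqrt T/\delta^{3/2})$ queries. Otherwise use~\eqref{eq:baseline}. Finally, with $B=T$ there is no repair, so the algorithm uses only its $Ln$ initial copies. This completes the proof of Theorem~\ref{thm:upper}. Together with Lemma~\ref{lem:reduction} it gives the following.

\begin{corollary}
For $\gamma\le1$, the $(T,\kappa,\gamma)$ weighted-error problem can be solved with $O(\kappa^{3/4}\sqrt T\,\gamma^{-3/2}\log2T)$ queries.
\end{corollary}

\section{Lower bounds}\label{sec:lower}
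Throughout this section, $C_0=2^{22}$.
\begin{theorem}\label{thm:lower}
For $T\ge1$ and $0<\delta\le1/80$,
\[
\Qry(T,\delta)=\Omega\left(\min\Big\{\frac T\delta,\frac{\sqrt T}{\delta^{3/2}}\Big\}\right),\qquad\Cop(T,\delta)=\Omega\left(\frac{\sqrt T}{\delta^2}\right).
\]
These bounds hold already for states $\sum_x\sqrt{\D_x}\ket x$, diagonal projectors, and success probability $3/5$. For $\kappa\ge2$, $\gamma\le1/16$ and $T\ge C_0\sqrt\kappa/\gamma^2$, the $(T,\kappa,\gamma)$ weighted-error problem requires $\Omega(\kappa^{3/4}\sqrt T/\gamma)$ queries.
\end{theorem}

\subsection{The hard instance and the analyst}
Fix positive integers $r\le s$ and $b\le m$, and set
\[
M=s^2m,\qquad\ell=\lfloor C_0m^2/b\rfloor,\qquad\tau=24\sqrt\ell .
\]
There are $M$ \emph{rows}, publicly divided into $s^2$ groups of size $m$. Row $i$ has an independent uniform \emph{key} $k_i\in\{-1,1\}^\ell$. The domain is $[M]\times\{-1,1\}^\ell$, and $\D$ is uniform on the points $(i,k_i)$. The concept is $c\equiv1$, so we omit the labels. With $\ket0$ an additional basis state, let
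\[
\ket\psi=\frac1{\sqrt M}\sum_i\ket{i,k_i},\qquad U=I-(\ket0-\ket\psi)(\bra0-\bra\psi).
\]
Then $U$ is unitary, $U^{-1}=U$, and $U\ket0=\ket\psi$.

The analyst knows the keys and runs $r$ \emph{stages}. At the start of a stage it picks a uniformly random group that it has not picked before. The rows of that group become the \emph{active} rows, with scores $S_i=0$. Then, for $t=1,\ldots,\ell$, it does the following.
\begin{enumerate}
\item[(a)] Draw $p\in[-1,1]$ with density proportional to $(1-p^2)^{b-1}$. For each active row, independently draw $y_i\in\{-1,1\}$ with mean $p$, and set $e_i=y_ik_{i,t}$.
\item[(b)] Let $\nu$ be the number of active rows. Ask for the weighted error with $w(i,v)=(M/\nu)[i\text{ is active}]$, where $h(i,v)=e_iv_t$ for active $i$ and $h=1$ elsewhere. The true value is $(1-\bar y)/2$, where $\bar y$ is the mean of the $y_i$. Set $f=1$ if the answer is at most $1/2$, and $f=-1$ otherwise.
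\item[(c)] Add $f\cdot(y_i-p)$ to the score of each active row. A row with $|S_i|\ge\tau$ is \emph{accused} and stops being active. If the answer was off by more than $1/(16\sqrt b)$, call it \emph{wrong} and halt the whole interaction. Otherwise, end the stage if at least $m/2$ of its rows have been accused.
\end{enumerate}
The analyst asks at most $r\ell\le C_0rm^2/b$ questions. In each of them $m/2<\nu\le m$, so $w\le2s^2$. Let $X$ be the total number of accused rows. Probabilities below include the choice of the keys.

\begin{claim}\label{cl:many}
If a wrong answer occurs with probability at most $1/2$, then $\E X\ge rm/6$.
\end{claim}
\begin{claim}\label{cl:few}
If the estimator makes at most $N$ queries, then $\E X\le rm/8+9N/s$. If it uses only $N$ copies and $r=1$, then $\E X\le m/8+3N/s^2$.
\end{claim}
Together the claims show that an estimator which avoids wrong answers with probability at least $1/2$ needs
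\begin{equation}\label{eq:core}
N\ge\frac{rms}{216}\ \text{ queries},\qquad\text{or, for }r=1,\qquad N\ge\frac{ms^2}{72}\ \text{ copies}.
\end{equation}

\subsection{Proof of claims}
\begin{proof}[Proof of Claim~\ref{cl:many}]
Consider one round, and condition on all the keys and on the history before it. The estimator learns about $p$ only through the $e_i$. So $f$ is independent of $p$ given $y=(y_i)_i$. Since $(1+p)/2$ has the distribution $\mathrm{Beta}(b,b)$, we have $\E[p\mid y]=\nu\bar y/(\nu+2b)$. The expected increase in the sum of the scores is therefore
\[
\E[f\nu(\bar y-p)]=\lambda\,\E[f\bar y],\qquad\text{where }\lambda=\frac{2b\nu}{\nu+2b}\in\Big[\frac{2b}5,2b\Big].
\]
The bounds on $\lambda$ use $\nu\ge m/2\ge b/2$.

Let $I_b=\int_{-1}^1(1-p^2)^{b-1}dp$. Then $I_1=2$ and $I_{b+1}/I_b=2b/(2b+1)\le\sqrt{b/(b+1)}$, so $I_b\le2/\sqrt b$. By Jensen's inequality,
\[
\E|\bar y|\ge\E|p|=\frac1{bI_b}\ge\frac1{2\sqrt b}.
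\]
If the answer is not wrong, then $f\bar y<0$ forces $|\bar y|\le1/(8\sqrt b)$. In that case $f\bar y\ge|\bar y|-1/(4\sqrt b)$. In every case $f\bar y\ge|\bar y|-2$. So the expected increase is at least
\[
\frac{\sqrt b}{10}-4b\Pr[\text{this answer is wrong}].
\]
Let $R$ be the total number of rounds played. At most one answer is wrong, so the expected number of wrong answers is at most $1/2$. At most $rm$ rows receive a score, and no score exceeds $\tau+2$. Summing over the rounds gives
\[
\frac{\sqrt b}{10}\,\E R\le rm(\tau+2)+2b\le28\,rm\sqrt\ell .
\]
Since $\ell\ge1680^2m^2/b$, this yields $\E R\le r\ell/6$. The expected number of stages that last all $\ell$ rounds is thus at most $r/6$.

If no answer is wrong, each of the $r$ stages either lasts $\ell$ rounds or accuses at least $m/2$ rows. The expected number of stages of the second kind is therefore at least $r/2-r/6=r/3$, and $\E X\ge rm/6$.
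\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:few}]
For $u\in[-1,1]$, let $\ket{\chi_u}=\sum_{k=\pm1}\sqrt{(1+uk)/2}\,\ket k$ and $\chi_u=\proj{\chi_u}$.

\textbf{Keys in superposition.}
Store each key bit in a qubit that starts in $\ket{\chi_0}$, and let queries be controlled on these qubits. In step (a), generate $e_i$ by measuring qubit $(i,t)$ with the Kraus operators
\[
F_e=\sum_{k=\pm1}\sqrt{(1+pek)/2}\ \proj k,\qquad e=\pm1 .
\]
In step (c), measure that qubit in the standard basis and set $y_i=e_ik_{i,t}$. All these operations commute with a standard-basis measurement of the keys. Making that measurement at the start recovers the original experiment. So the distribution of $X$ is unchanged.

\textbf{The potential.}
Let $g(S)=\max\{0,1-S^2/\tau^2\}$. We give row $i$ an operator $0\preceq H_i\preceq I$ on its $\ell$ key qubits, depending on the classical history. If its group has not been picked, $H_i=\chi_0^{\otimes\ell}$. During its stage, after $t-1$ completed rounds,
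\[
H_i=g(S_i)^2\cdot I^{\otimes(t-1)}\otimes\chi_0^{\otimes(\ell-t+1)} .
\]
Between steps (a) and (c) of round $t$, the $t$th factor of an active row is $\chi_{pe_i}$ in place of $\chi_0$. An accused row has $H_i=0$.

We bound how each operation changes the expectation of $H_i$, conditioned on the history so far and averaged over the operation's outcome. An operation that touches neither the key of row $i$ nor the definition of $H_i$ causes no change. This covers everything the estimator does between queries, and the analyst's measurements of other rows.

\textbf{A query.}
Let $W_i=\sum_v\proj v\otimes\ket{i,v}$ be the isometry that reads the key of row $i$ and creates a new register. Put $W=M^{-1/2}\sum_iW_i$. For a set $G$ of rows, let $H_G=\sum_{i\in G}H_i$. Since $H_iW_{i'}=W_{i'}H_i$ for $i\ne i'$,
\[
H_GW-WH_G=\frac1{\sqrt M}\sum_{i\in G}(H_iW_i-W_iH_i).
\]
The summands have orthogonal ranges. Each has norm at most $1$, because $\|H_i-\frac12\|\le\frac12$. So the left side has norm at most $\sqrt{|G|/M}$. The key-controlled oracle is $U=I-\widetilde W\widetilde W^\dagger$, where $\widetilde W=I\otimes\ket0-W$ has norm $\sqrt2$. Hence
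\begin{equation}\label{eq:query}
\|U^\dagger H_GU-H_G\|=\|H_GU-UH_G\|\le2\sqrt2\sqrt{|G|/M}\le3\sqrt{|G|/M}.
\end{equation}
The same bound holds for a controlled query. Supplying a copy of $\ket\psi$ applies $W$, and
\begin{equation}\label{eq:copy}
\|W^\dagger H_GW-H_G\|=\frac1M\Big\|\sum_{i\in G}(W_i^\dagger H_iW_i-H_i)\Big\|\le|G|/M .
\end{equation}

\textbf{Step (a).}
Fix $p$. Since $F_e\ket{\chi_0}=\ket{\chi_{pe}}/\sqrt2$, the operator $\sum_eF_e\chi_{pe}F_e$ has expectation $1$ in $\ket{\chi_0}$. It also lies between $0$ and $I$, so it is at least $\chi_0$. Step (a) therefore does not decrease the expectation of $H_i$.

\textbf{Step (c).}
Fix an active row with score $S$, so that $|S|<\tau$. The values $f$, $p$ and $e=e_i$ are already determined. Write $\ket\chi=\ket{\chi_{pe}}$ and $g_0=g(S)$. The outcome $k$ adds $\xi(k)=f\cdot(ek-p)$ to the score. We have $|\xi|\le2$. In the state $\ket\chi$, the variable $\xi$ has mean $0$ and second moment at most $1$. Define
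\[
\Delta=\sum_{k=\pm1}\big(g(S+\xi(k))-g_0\big)\proj k .
\]
The function $g$ is $(2/\tau)$-Lipschitz, so $\|\Delta\|\le4/\tau$. Also $g(S+\xi)\ge1-(S+\xi)^2/\tau^2$ and $g_0=1-S^2/\tau^2$, so $\bra\chi\Delta\ket\chi\ge-1/\tau^2$.

Let $\ket\phi$ be a unit vector whose component orthogonal to $\ket\chi$ has norm $\eta$. Then $\bra\phi\Delta\ket\phi\ge-1/\tau^2-2\eta\|\Delta\|$, and so
\[
\bra\phi\big((g_0+\Delta)^2-g_0^2\proj\chi\big)\ket\phi\ \ge\ g_0^2\eta^2-4g_0\eta\|\Delta\|-\frac2{\tau^2}\ \ge\ -4\|\Delta\|^2-\frac2{\tau^2}\ \ge\ -\frac{66}{\tau^2}.
\]
Tensor this operator inequality with $I^{\otimes(t-1)}$ and $\chi_0^{\otimes(\ell-t)}$. The term $g_0^2\proj\chi$ becomes the old $H_i$. The expectation of the term $(g_0+\Delta)^2$ becomes the expectation of the new $H_i$, averaged over the outcome. So step (c) decreases the expectation of $H_i$ by at most $66/\tau^2$.

\textbf{Adding up.}
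Let $\Gamma^*$ be the sum of $I-H_i$ over the rows of all groups not yet picked. Its expectation starts at $0$. Picking a group only removes positive semidefinite terms, and by~\eqref{eq:query} a query adds at most $3$. So just before any given stage, the expectation of $\Gamma^*$ is at most $3N$, where runs that have already halted contribute zero.

Let $\Gamma$ be the sum of $I-H_i$ over the group of that stage. This group is uniform among at least $s^2-s+1\ge s^2/2$ candidates. So the expectation of $\Gamma$ is at most $6N/s^2$ when the stage begins. During the stage, each query adds at most $3\sqrt{m/M}=3/s$. The analyst's steps add at most $66m\ell/\tau^2\le m/8$ in total. When the stage ends or the analyst halts, $\Gamma$ is at least the number of rows accused in the stage. Summing over the stages, which together contain at most $N$ queries, gives
\[
\E X\le\frac{6rN}{s^2}+\frac{3N}s+\frac{rm}8\le\frac{9N}s+\frac{rm}8 .
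\]
For copies, use~\eqref{eq:copy} in place of~\eqref{eq:query}. A copy adds at most $1$ to $\Gamma^*$ and at most $1/s^2$ to $\Gamma$. With $r=1$ the same count gives $\E X\le2N/s^2+N/s^2+m/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Amplitudes.}
Take $b=1$ and $s=\lfloor1/(80\delta)\rfloor$. In step (b), let the analyst ask for the amplitude of the set $\{(i,v):i\text{ is active},\ h(i,v)=-1\}$. If $\varepsilon$ is the weighted error, this amplitude is $\sqrt{\nu\varepsilon/M}\le1/s$. The analyst converts the reply $\widehat a$ into the answer $M\widehat a^2/\nu$. If $\widehat a$ is accurate to within $\delta$, the answer is off by at most
\[
2s^2\delta\,(2/s+\delta)\le1/16,
\]
so it is not wrong. Hence~\eqref{eq:core} applies whenever $C_0rm^2\le T$.
\begin{itemize}
\item If $T\ge C_0s$, take $r=s$ and $m=\lfloor\sqrt{T/(C_0s)}\rfloor$. This gives $\Omega(s^{3/2}\sqrt T)$ queries.
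\item If $C_0\le T<C_0s$, take $r=\lfloor T/C_0\rfloor$ and $m=1$. This gives $\Omega(sT)$ queries.
\item If $T\ge C_0$, taking $r=1$ and $m=\lfloor\sqrt{T/C_0}\rfloor$ gives $\Omega(s^2\sqrt T)$ copies.
\end{itemize}
If $T<C_0$, one question is enough. It forces the estimator to distinguish $\ket0$ from $\sqrt{1-9\delta^2}\ket0+3\delta\ket1$. These states are prepared by unitaries at distance $O(\delta)$, and their overlap is $1-O(\delta^2)$. Distinguishing them takes $\Omega(1/\delta)$ queries or $\Omega(1/\delta^2)$ copies.

\paragraph{Weighted errors.}
Take
\[
r=s=\big\lfloor\sqrt{\kappa/2}\big\rfloor,\qquad b=\big\lfloor1/(256\gamma^2)\big\rfloor,\qquad m=\big\lfloor\sqrt{Tb/(C_0s)}\big\rfloor .
\]
The assumption on $T$ gives $T\ge C_0sb$, so $m\ge b$. The weights are at most $2s^2\le\kappa$, there are at most $T$ questions, and $\gamma\le1/(16\sqrt b)$. By~\eqref{eq:core}, $N\ge s^2m/216=\Omega(\kappa^{3/4}\sqrt T/\gamma)$.\hfill$\Box$

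Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:informal}.

\subsection{Query access to the training set}
An estimator with quantum random access to a training set $(x_1,\ldots,x_{M'})$ can apply $\ket{j,v}\mapsto\ket{j,v\oplus x_j}$. One such query prepares $\sum_j\ket{j,x_j}/\sqrt{M'}$, so Theorem~\ref{thm:upper} applies in this model. The lower bound carries over too, by the change of basis used in~\cite{Zha,HM}.

\begin{corollary}\label{cor:table}
Let $\delta\le1/160$. Suppose that an estimator makes at most $N$ queries to a training set of arbitrary size over an arbitrary finite domain. Suppose also that, with probability at least $2/3$, it approximates $\sqrt{|\{j:x_j\in E_t\}|/M'}$ to within $\delta$ for each of $T$ adaptively chosen sets $E_t$. Then $N=\Omega(\min\{T/\delta,\sqrt T/\delta^{3/2}\})$.
\end{corollary}
\begin{proof}
Let $U\ket0=\ket\psi=\sum_x\sqrt{\D_x}\ket x$. Keep $M'$ registers, initially $\ket0$. To simulate a query with index $j$, apply $U$ to register $j$, add its content to the target, and apply $U^{-1}$ to register $j$. Using controlled swaps, this takes two queries.

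Conjugating by $U^{\otimes M'}$ shows that the estimator sees ordinary queries to a table in the state $\ket\psi^{\otimes M'}$. That table behaves as $M'$ independent samples from $\D$. For large enough $M'$, its empirical distribution is within total variation distance $\delta^2$ of $\D$ with probability at least $0.99$. In that event all empirical amplitudes are within $\delta$ of the true ones. We obtain an estimator with precision $2\delta$, at most $2N$ queries, and success probability above $3/5$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Open questions.}
(i) For weighted errors, is the right dependence on the accuracy $1/\gamma$ when $T$ is large? (ii) Is any part of the factor $\log T$ necessary when $T\gg1/\delta$? (iii) Theorem~\ref{thm:upper} trades stored copies for queries through the parameter $B$. Is this tradeoff optimal? (iv) Can the same number of queries be achieved with substantially fewer applications of the projectors $P_t$?

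\end{document}
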